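\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{microtype}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Step}{\ensuremath{\mathsf{Step}}}
\newcommand{\Fire}{\ensuremath{\mathsf{Fire}}}
\newcommand{\Run}{\mathcal{R}}

\let\geq\geqslant
\let\leq\leqslant

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Fitting a Graph to Sorted One-Dimensional Data\\ in Linear Expected Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Daitch, Kelner and Spielman (ICML~2009) fit an edge-weighted graph
  to $n$ data points by solving a quadratic program.  For points on a
  line, Cheng, Cheong, Lee and Ren gave a dynamic programming
  algorithm that takes $O(n^2)$ time in the Real-RAM model.  In the
  same model, we compute exact optimal weights in $O(n\log n)$
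  worst-case time, and in $O(n)$ expected time if the points are given
  in sorted order.  We also show, for every~$n$, that the functions in
  the earlier dynamic program can have exponentially many pieces.
\end{abstract}

\section{Introduction}

Graph-based methods for clustering, classification, and regression
begin by turning a set of points in~$\Reals^d$ into a sparse weighted
graph.  Nearest-neighbor graphs with Gaussian weights are a common
choice, but they depend on parameters that have to be tuned.  Daitch,
Kelner, and Spielman~\cite{dks} instead obtain both the edges and the
weights from one optimization problem.  Given points $p_1,\dots,p_n$,
they choose weights $w_{ij}=w_{ji}\geq 0$, with $w_{ii}=0$, that
minimize
\[
Q=\sum_{i=1}^n\Big\|\sum_{j=1}^n w_{ij}(p_j-p_i)\Big\|^2
\qquad\text{subject to}\qquad
\sum_{j=1}^n w_{ij}\geq 1\quad\text{for } 1\leq i\leq n.
\]
The edges of the graph are the pairs of positive weight.

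Cheng, Cheong, Lee, and Ren~\cite{cclr} studied the case $d=1$,
motivated in part by change-point detection in time series.  They
showed that the path through the sorted points carries an optimal
solution, and their main theorem computes its weights in $O(n^2)$ time
in the Real-RAM model.  We know of no later improvement.  Their
dynamic program constructs piecewise linear functions
$R_2,\dots,R_{n-1}$.  These are stored implicitly, and a query to $R_i$
takes $O(i)$ time.  They found an instance with $n=10$ in which $R_i$
has $2^{i-1}$ pieces, and asked whether such instances exist for
all~$n$.

The difficulty is to find out which constraints are tight, since the
weights then follow from a linear system.  For example, consider a
stretch of points in which $p_{i+1}-p_i$ equals $i$ for odd $i$ and $2i$
for even~$i$.  The alternating weights $2/3$ and $1/3$ make every
constraint inside the stretch tight, and they also make the
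corresponding terms of $Q$ vanish.  Near such a configuration,
arbitrarily small changes of the input can determine which constraints
matter, and an exact algorithm has to resolve all of them.

We present a deterministic algorithm that runs in $O(n\log n)$ time,
and a randomized implementation of it that runs in $O(n)$ expected time
on every sorted input.  Both always return an exact optimum, and both
use only the four arithmetic operations and comparisons on real
numbers.  The second bound is optimal.  The first matches the cost of
sorting, which is implicit in reporting the path for unsorted input.
The constant factors are very large, so the improvement is an
asymptotic one.  We also answer the question of Cheng et
al.\ affirmatively.

Our algorithm rewrites the optimality conditions as a tridiagonal
complementarity system and settles one constraint at a time.
Tridiagonal linear complementarity problems were studied by
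Cryer~\cite{cryer} for Minkowski matrices and by G\"artner and
Sprecher~\cite{gs}, whose algorithm for P-matrices tests quadratically
many bases.  Closest to our approach is the signed Gaussian elimination
of Radons~\cite{radons} (see also~\cite{rr}) for equations $z-S|z|=c$.
It reads off a sign from a largest entry of~$c$, eliminates that
variable, and repeats.  For tridiagonal $S$ this costs about as much as
sorting.  We borrow this scheme, which is also in the spirit of the
variable fixing of Tardos~\cite{tardos}.  The sign rule of Radons
assumes a bound on $\|S\|_\infty$, however, whereas our system need not
be diagonally dominant.  We use a different rule, based on a maximum
principle that allows a bounded number of exceptions.  To remove the
sorting cost, we combine speculative execution, as in Jefferson's Time
Warp~\cite{jefferson}, with the random hierarchy of Pugh's skip
lists~\cite{pugh}.

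\section{A complementarity system with a maximum principle}

As in~\cite{cclr}, let $p_1<p_2<\dots<p_n$.  We assume $n\geq5$, since
smaller instances take constant time.  We start from the following
known fact.

\begin{lemma}[{\cite[Lemma~2.1]{cclr}}]
  For points on a line, some optimal solution has $w_{ij}=0$ whenever
  $|i-j|>1$.
\end{lemma}

For $1\leq i<n$, put $d_i=p_{i+1}-p_i$, $w_i=w_{i,i+1}$, and
$u_i=d_iw_i$.  With $u_0=u_n=0$, we have
\[
Q=\sum_{i=1}^n(u_i-u_{i-1})^2 .
\]
Extend $u$ to $[0,n]$ by linear interpolation.  Multiplying the
constraint $w_{i-1}+w_i\geq1$ by $d_{i-1}d_i/(d_{i-1}+d_i)$ shows that it
holds exactly when the graph of $u$ passes through or above the
\emph{obstacle}
\[
o_i=\Big(i-1+\frac{d_{i-1}}{d_{i-1}+d_i},\;
\frac{d_{i-1}d_i}{d_{i-1}+d_i}\Big).
\]
Let $u^*$ be the unique minimizer of the strictly convex function $Q$
subject only to $u_1\geq d_1$, $u_{n-1}\geq d_{n-1}$, and the obstacles
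$o_3,\dots,o_{n-2}$.  These constraints are lower bounds on non-negative
combinations of the~$u_k$, so the Karush--Kuhn--Tucker (KKT) conditions
give $2u^*_k-u^*_{k-1}-u^*_{k+1}\geq0$.  Hence $u^*$ is concave, and
positive on $(0,n)$.  This implies the omitted constraints $w_i\geq0$,
$w_1+w_2\geq1$, and $w_{n-2}+w_{n-1}\geq1$.  Our task is therefore to
compute~$u^*$.

Choose a left \emph{anchor} from $(0,0)$ and $(1,d_1)$, and a right
anchor from $(n,0)$ and $(n-1,d_{n-1})$.  The choice is \emph{correct} if
we take $(1,d_1)$ exactly when $u_1^*=d_1$, and $(n-1,d_{n-1})$ exactly
when $u^*_{n-1}=d_{n-1}$.  The algorithm will try all four choices.
Apart from Lemma~\ref{lem:system}, everything in this section holds for
each of them.

Let $(t_0,h_0),\dots,(t_{m+1},h_{m+1})$ be the vertices, from left to
right, of the upper convex hull of the anchors and
$o_3,\dots,o_{n-2}$.  These points are already sorted, so the hull takes
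$O(n)$ time~\cite{andrew}.  For $0\leq j\leq m$, \emph{edge}~$j$ joins
vertices $j$ and $j+1$.  Its \emph{width} is $\ell_j=t_{j+1}-t_j$, and we
put $c_j=1/\ell_j$.  For $1\leq j\leq m$, let $\theta_j\in(0,1)$ be the
fractional part of~$t_j$, let $\kappa_j$ be the amount by which the slope
of the hull drops at~$t_j$, and put
\[
B_j^-=\frac1{\theta_j}-c_{j-1},\qquad B_j^+=\frac1{1-\theta_j}-c_j .
\]
We introduce variables $x_j,y_j$ and write $z_j=x_j+y_j$.  The system to
be solved consists of $x_0=y_0=x_{m+1}=y_{m+1}=0$ and, for
$1\leq j\leq m$,
\begin{gather}
  (c_{j-1}+c_j)x_j-(B_j^-+B_j^+)y_j=c_{j-1}z_{j-1}+c_jz_{j+1}-\kappa_j,
  \label{eq:lin}\\
  x_j\geq0,\qquad y_j\geq0,\qquad x_jy_j=0. \label{eq:comp}
\end{gather}

\begin{lemma}
  \label{lem:system}
  If the anchors are correct, the system has a solution $(x^*,y^*)$
  such that the polygonal line through the points $(t_j,h_j+z^*_j)$
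  agrees with $u^*$ at every integer in $[t_0,t_{m+1}]$.
\end{lemma}
\begin{proof}
  By convexity, we may drop an end constraint that is slack at $u^*$
  and turn a tight one into an equation.  So $u^*$ minimizes $Q$
  subject to passing through the anchors and respecting the obstacles.
  If we keep only the obstacles that are hull vertices, the minimizer
  is still concave on $[t_0,t_{m+1}]$ by the KKT conditions.  It then
  lies on or above the whole hull, and so it equals~$u^*$.

  Put $x_j^*=u^*(t_j)-h_j\geq0$.  The KKT conditions of this last
  problem give $\mu_1,\dots,\mu_m\geq0$ with $\mu_jx_j^*=0$ and
  \[
  2u^*_k-u^*_{k-1}-u^*_{k+1}=\sum_{j=1}^m\mu_j\max\{0,\,1-|t_j-k|\}
  \]
  for all integers $k$ with $t_0<k<t_{m+1}$.  Let $G$ be the piecewise
  linear function through the anchors whose slope drops by $\mu_j$ at
  each $t_j$ and changes nowhere else.  Its values at the integers
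  satisfy the same equations, so they agree with~$u^*$.  Each interval
  between consecutive integers contains at most one obstacle, and hence
  $G(t_j)=u^*(t_j)+\theta_j(1-\theta_j)\mu_j$.

  Put $y_j^*=\theta_j(1-\theta_j)\mu_j$.  Then \eqref{eq:comp} holds and
  $G(t_j)=h_j+z_j^*$.  The drop in the slope of $G$ at $t_j$ is therefore
  \[
  \mu_j=\kappa_j+(c_{j-1}+c_j)z^*_j-c_{j-1}z^*_{j-1}-c_jz^*_{j+1}.
  \]
  Substituting $\mu_j=(c_{j-1}+c_j+B_j^-+B_j^+)y_j^*$ gives~\eqref{eq:lin}.
\end{proof}

Call edge $j$ \emph{short} if it joins two consecutive obstacles $o_k$
and $o_{k+1}$.  Define
\[
\beta_j=\begin{cases}
\theta_{j+1}/(1-\theta_j)&\text{if edge $j$ is short},\\
1&\text{otherwise}.
\end{cases}
\]
Reflecting the input reverses the order of the indices, exchanges $B^-$
with~$B^+$, and replaces each $\beta_j$ by its reciprocal.  We will use
this symmetry several times.

\begin{lemma}
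  \label{lem:edges}
  The edges have the following properties.
  \begin{enumerate}
  \item[(a)] For $1\leq j\leq m$, we have $B_j^+\geq c_j\beta_j$ and
    $B_j^-\geq c_{j-1}/\beta_{j-1}$.  If edge $j$ is short, then
    $B_j^+=c_j\beta_j$ and $c_j>1/2$.
  \item[(b)] Any $k$ consecutive edges have total width at least $k-1$.
  \item[(c)] Every edge with $\beta_j<1$ precedes every edge with
    $\beta_j>1$.
  \item[(d)] For $1\leq j\leq m$,
    \[
    \beta_j\geq\frac j{j+2},\qquad
    \frac1{\beta_j}\geq\frac{m-j}{m-j+2},\qquad
    1-\beta_j\leq\frac2{t_j-t_0}.
    \]
  \end{enumerate}
\end{lemma}
\begin{proof}
  A short edge has $\ell_j=1-\theta_j+\theta_{j+1}<2$, which gives
  $B_j^+=c_j\beta_j$.  Any other edge with $j\geq1$ has
  $\ell_j\geq2-\theta_j\geq2(1-\theta_j)$, which gives $B_j^+\geq c_j$.
  The bound on $B_j^-$ is symmetric, so (a) holds.  Part~(b) holds
  because the obstacles lie in distinct unit intervals between the
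  anchors.

  Only short edges need to be considered for (c) and~(d).  If edge $j$
  joins $o_k$ and $o_{k+1}$, then $h_j=d_k\theta_j$ and
  $h_{j+1}=d_k(1-\theta_{j+1})$.  Its slope is thus
  $d_k(1-\beta_j)/(1+\beta_j)$, and (c) follows from the concavity of the
  hull.  The hull has height at least $0$ at~$t_0$ and at most $d_k$
  at~$k$, so this slope is at most $d_k/(k-t_0)$.  Therefore
  \[
  \beta_j\geq1-\frac{2}{k-t_0+1}.
  \]
  Since $k>t_j>t_0+j$, and $k$ and $t_0$ are integers, the first and
  third inequalities in (d) follow.  The second is the reflection of
  the first.
\end{proof}

We will measure the variables $x_j$ and $y_j$ on two different scales.
It is important that the two scales differ by at most a constant factor.

\begin{lemma}
  \label{lem:scales}
  In $O(m+1)$ time we can compute $f_j,g_j\in[1,16]$, for
  $0\leq j\leq m+1$, such that for $1\leq j\leq m$,
  \begin{align}
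    c_j(f_{j+1}-f_j)&<c_{j-1}(f_j-f_{j-1}),\label{eq:f}\\
    c_j(g_{j+1}-\beta_jg_j)&<c_{j-1}(g_j/\beta_{j-1}-g_{j-1}).\label{eq:g}
  \end{align}
\end{lemma}
\begin{proof}
  The function $\varphi(t)=t(1-t)$ is strictly concave, so
  $f_j=1+\varphi(t_j/n)$ satisfies~\eqref{eq:f}.  To construct $g$, define
  \[
  D_0=1,\quad D_{j+1}=D_j/\beta_j,\qquad
  s_0=0,\quad s_{j+1}=s_j+\ell_jD_jD_{j+1}.
  \]
  After division by $D_j$, the two sides of \eqref{eq:g} are the slopes,
  to the right and to the left of~$s_j$, of the polygonal line through
  the points $(s_k,D_kg_k)$.  Let $H$ be the function whose graph is the
  upper hull of the points $(s_k,D_k)$.  Then
  \[
  g_j=\frac{H(s_j)+\varphi(s_j/s_{m+1})\min_kD_k}{D_j}
  \]
  satisfies \eqref{eq:g} and $g_j\geq1$.  It remains to prove that
  $H(s_i)\leq15D_i$ for all~$i$.

  Suppose that $H(s_i)>D_i$, and let the edge of $H$ above $s_i$ have
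  endpoints with indices $a<i<b$.  By symmetry, assume $D_a\leq D_b$.  By
  Lemma~\ref{lem:edges}(c), the sequence $D$ is first non-decreasing and
  then non-increasing, so $D_a\leq D_i<D_b$.  This edge of $H$ thus has
  positive slope, so $D_b$ exceeds all earlier terms, and hence
  $D_0\leq D_1\leq\dots\leq D_b$.

  Put $\Delta=t_i-t_0$ and $W=s_b-s_i$.  Then $s_i-s_a\leq\Delta D_i^2$.
  For $i\leq j\leq b-2$, parts (d) and (b) of Lemma~\ref{lem:edges} give
  \[
  D_{j+1}-D_j=(1-\beta_j)D_{j+1}
  \leq\frac2\Delta\,(\ell_jD_{j+1}+\ell_{j+1}D_{j+2})
  \leq\frac{2(s_{j+2}-s_j)}{\Delta D_i}.
  \]
  Summing yields $D_{b-1}\leq D_i+4W/(\Delta D_i)$.  Also
  $D_b\leq3D_{b-1}$, because $\beta_{b-1}\geq1/3$.  Consequently
  \[
  H(s_i)\leq D_i+(D_b-D_i)\frac{s_i-s_a}{s_b-s_a}
  \leq D_i+\Big(2D_i+\frac{12W}{\Delta D_i}\Big)
  \min\Big\{1,\frac{\Delta D_i^2}{W}\Big\}\leq15D_i.\qedhere
  \]
\end{proof}

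Fix the constant $r=280$.  The following maximum principle will be
applied to the difference of two solutions of~\eqref{eq:lin}.

\begin{theorem}
  \label{thm:max}
  Let $0\leq a<i<b\leq m+1$.  Let $X_j,Y_j$, for $a\leq j\leq b$, be real
  numbers with $X_jY_j\leq0$, put $Z_j=X_j+Y_j$, and suppose that
  \begin{equation}
    (c_{j-1}+c_j)X_j-(B_j^-+B_j^+)Y_j=c_{j-1}Z_{j-1}+c_jZ_{j+1}
    \qquad\text{for }a<j<b.\label{eq:hom}
  \end{equation}
  Let $\nu_j=\max\{|X_j|/f_j,\,|Y_j|/g_j\}$, and suppose that $\nu_i>0$.
  Then in at least one of the ranges $[a,i-1]$ and $[i+1,b]$, every
  index has $\nu_j>0$ and fewer than $r$ indices have $\nu_j\leq\nu_i$.
\end{theorem}
\begin{proof}
  Scale so that $\nu_i=1$.  Write $X_j=\epsilon_j\alpha_j$ and
  $Y_j=-\epsilon_j\gamma_j$, where $\alpha_j,\gamma_j\geq0$ and
  $\epsilon_j=\pm1$.  For $a<j<b$, equation~\eqref{eq:hom} says that the
  following two expressions agree:
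  \begin{equation}
    F_j:=\epsilon_jc_jZ_{j+1}-c_j\alpha_j-B_j^+\gamma_j
    =c_{j-1}\alpha_j+B_j^-\gamma_j-\epsilon_jc_{j-1}Z_{j-1}.
    \label{eq:flux}
  \end{equation}
  Reflection changes the sign of~$F_j$.  Below, statements about
  $F_{j+1}$ are made only when $j+1<b$.

  Use the first expression for $F_j$ and the second for $F_{j+1}$.  If
  $\epsilon_{j+1}=\epsilon_j$, we get
  \begin{equation}
    \begin{aligned}
      c_j\alpha_{j+1}&\geq F_j+c_j\alpha_j+B_j^+\gamma_j,\\
      F_{j+1}&\geq c_j(\alpha_{j+1}-\alpha_j+\gamma_j)
      \geq F_j+(c_j+B_j^+)\gamma_j.
    \end{aligned}\label{eq:same}
  \end{equation}
  If $\epsilon_{j+1}=-\epsilon_j$, we get, using Lemma~\ref{lem:edges}(a)
  for the last inequality,
  \begin{equation}
    \begin{aligned}
      c_j\gamma_{j+1}&\geq F_j+c_j\alpha_j+B_j^+\gamma_j,\\
      F_{j+1}&\geq B_{j+1}^-\gamma_{j+1}+c_j(\alpha_j-\gamma_j)
      \geq F_j/\beta_j.
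    \end{aligned}\label{eq:opp}
  \end{equation}

  We say that an index $j$ with $a<j<b$ has
  \begin{itemize}
  \item \emph{type 1} if $\alpha_j\geq f_j$ and $F_j>c_j(f_{j+1}-f_j)$;
  \item \emph{type 2} if $\gamma_j\geq g_j$ and
    $F_j>c_j(g_{j+1}-\beta_jg_j)$.
  \end{itemize}
  If $\alpha_i=f_i$, then \eqref{eq:f} implies that
  $F_i>c_i(f_{i+1}-f_i)$ or $-F_i>c_{i-1}(f_{i-1}-f_i)$.  Otherwise
  $\gamma_i=g_i$, and \eqref{eq:g} implies that
  $F_i>c_i(g_{i+1}-\beta_ig_i)$ or
  $-F_i>c_{i-1}(g_{i-1}-g_i/\beta_{i-1})$.  After a reflection if
  necessary, $i$ therefore has one of the two types.  We prove the
  claim for $[i+1,b]$, by moving to the right from $j=i$.

  \paragraph{Case 1:} $j$ has type~1.  If $\epsilon_{j+1}=\epsilon_j$, then
  \eqref{eq:same} gives $\alpha_{j+1}>f_{j+1}$ and $F_{j+1}\geq F_j$.  So
  $\nu_{j+1}>1$, and by \eqref{eq:f} the index $j+1$ has type~1 unless it
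  equals~$b$.  If $\epsilon_{j+1}=-\epsilon_j$, then \eqref{eq:opp} gives
  $\gamma_{j+1}>f_{j+1}+\beta_j\gamma_j$.  Since
  $B_{j+1}^-\beta_j\geq c_j$, it also gives
  \[
  F_{j+1}\geq B_{j+1}^-f_{j+1}+c_jf_j\geq B_{j+1}^-+c_j=1/\theta_{j+1}>1.
  \]

  \paragraph{Case 2:} $j$ has type~2.  If $\epsilon_{j+1}=-\epsilon_j$, then
  \eqref{eq:opp} gives $\gamma_{j+1}>g_{j+1}$ and
  $F_{j+1}>c_j(g_{j+1}/\beta_j-g_j)$.  So $\nu_{j+1}>1$, and by
  \eqref{eq:g} the index $j+1$ has type~2 unless it equals~$b$.  If
  $\epsilon_{j+1}=\epsilon_j$, then \eqref{eq:same} gives
  $\alpha_{j+1}>g_{j+1}$ and
  \[
  F_{j+1}\geq c_jg_{j+1}+(c_j+B_j^+-c_j\beta_j)g_j
  \geq2c_j+B_j^+-c_j\beta_j>1.
  \]
  Indeed, $2c_j+B_j^+-c_j\beta_j$ equals $2c_j$ for a short edge and
  $1/(1-\theta_j)$ for any other edge.

  \medskip

  By induction, there is an index $k\in[i+1,b]$ such that $\nu_j>1$ for
  $i<j<k$, $\nu_k>0$, and either $k=b$ or $F_k>1$.  If $k=b$, we are done.
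  Otherwise put $\zeta_j=\max\{\alpha_j,\gamma_j\}$.  For $k\leq j<b$,
  \eqref{eq:same} and \eqref{eq:opp} show inductively that $F_j>0$ and
  \begin{equation}
    \zeta_{j+1}\geq\min\{1,\beta_j\}\,\zeta_j+\ell_jF_j,\qquad
    F_{j+1}\geq\min\{1,1/\beta_j\}\,F_j.\label{eq:grow}
  \end{equation}
  In particular, $\nu_j>0$ throughout $[i+1,b]$.  By
  Lemma~\ref{lem:edges}(c), there is $k'\in[k,b]$ such that $\beta_j\leq1$
  for $k\leq j<k'$ and $\beta_j\geq1$ for $k'\leq j<b$.  Then $F_j\geq1$ for
  $k\leq j\leq\min\{k',b-1\}$.

  Suppose that $k+140\leq j\leq k'$.  For each of the $70$ edges
  $e\in[j-70,j-1]$, Lemma~\ref{lem:edges}(d) gives
  \[
  \prod_{q=e+1}^{j-1}\beta_q\geq\frac{(e+1)(e+2)}{j(j+1)}\geq\frac14 .
  \]
  These edges have total width at least $69$, so \eqref{eq:grow} gives
  $\zeta_j\geq69/4>16$.

  Suppose next that $k'+140\leq j\leq b$.  Then $m+1-k'\geq140$, and for
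  each of the $70$ edges $e\in[k',k'+69]$,
  \[
  F_e\geq\prod_{q=k'}^{e-1}\frac1{\beta_q}
  \geq\frac{(m-e+1)(m-e+2)}{(m-k'+1)(m-k'+2)}\geq\frac14 .
  \]
  Again \eqref{eq:grow} gives $\zeta_j\geq69/4>16$.

  In both situations $\nu_j>1$.  Every index of $[i+1,b]$ with
  $\nu_j\leq1$ thus lies in $[k,k+139]$ or in $[k'+1,k'+139]$, and there
  are at most $279$ such indices.
\end{proof}

\section{The algorithm}

A \emph{decision} for an index $j\in[1,m]$ is one of the equations
$x_j=0$ and $y_j=0$.  For each choice of anchors, our algorithm makes a
decision for every index, solves the linear system to
which~\eqref{eq:lin} then reduces, and evaluates the polygonal line of
Lemma~\ref{lem:system} at the integers.  This gives four candidates
for~$u$.  We discard the infeasible ones and return $w_i=u_i/d_i$ for the
best remaining one.  It therefore suffices that all four runs are fast,
and that in the run with the correct anchors every decision is
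\emph{correct}, that is, satisfied by $(x^*,y^*)$.

Let $U\subseteq[1,m]$ be the set of undecided indices, and let $i\in U$.
Let $a$ be the $r$-th undecided index to the left of~$i$, or $0$ if there
are fewer than~$r$.  Let $b$ be the $r$-th undecided index to the right,
or $m+1$ if there are fewer than~$r$.  A \emph{local solution} at $i$ is
a vector $(x_j,y_j)_{a\leq j\leq b}$ that satisfies \eqref{eq:lin} for
$a<j<b$, satisfies \eqref{eq:comp} at the undecided indices, obeys the
decisions at the decided indices, and vanishes at $0$ and $m+1$ if these
lie in $[a,b]$.  No inequalities are imposed at decided indices.  The
\emph{size} of a local solution is
\[
\max_{j\in U\cap[a,b]}\max\{x_j/f_j,\;y_j/g_j\}.
\]
Let $\tau_i^x$ be the least size of a local solution with $x_i=0$, or
$\infty$ if there is none, and define $\tau_i^y$ likewise for $y_i=0$.
Each is a minimum over finitely many linear programs, and so is attained
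if finite.  The \emph{key} of $i$ is $\tau_i=\max\{\tau_i^x,\tau_i^y\}$.
The \emph{preferred decision} for $i$ is $x_i=0$ if
$\tau_i^x\leq\tau_i^y$, and $y_i=0$ otherwise.

\begin{lemma}
  \label{lem:key}
  Suppose that the anchors and all decisions so far are correct, and
  that $U\neq\emptyset$.  Let
  $M=\max_{j\in U}\max\{x_j^*/f_j,\,y_j^*/g_j\}$.
  \begin{enumerate}
  \item[(a)] If $M>0$, then $\tau_i>M$ for some $i\in U$.
  \item[(b)] If $M=0$ or $\tau_i>M$, then the preferred decision for $i$
    is correct.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For (a), let $i$ attain the maximum.  Assume that $x_i^*=Mf_i$; the
  other case is analogous.  Suppose that some local solution at $i$ has
  $x_i=0$ and size at most~$M$.  Then $X=x^*-x$ and $Y=y^*-y$
  satisfy~\eqref{eq:hom}.  At an undecided index we have
  $X_jY_j=-x_j^*y_j-x_jy_j^*\leq0$, and at every other index $X_jY_j=0$.
  For undecided~$j$, both $x_j^*$ and $x_j$ lie in $[0,Mf_j]$, and both
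  $y_j^*$ and $y_j$ lie in $[0,Mg_j]$.  Hence $\nu_j\leq M=\nu_i$.  Each of
  $[a,i-1]$ and $[i+1,b]$ contains either $r$ undecided indices or one
  of the indices $0$ and $m+1$, where $\nu_j=0$.  This contradicts
  Theorem~\ref{thm:max}, so $\tau_i^x>M$.

  For (b), both decisions are correct if $M=0$.  Otherwise, observe
  that $(x^*,y^*)$ restricts to a local solution of size at most~$M$.
  Since $\tau_i>M$, it violates the decision that is not preferred.  By
  \eqref{eq:comp}, it satisfies the preferred one.
\end{proof}

It is therefore always safe to make the preferred decision for an index
of largest key.  We need a representation that supports two operations:
\begin{itemize}
\item Op~1: given $i\in U$, return its key and its preferred decision;
\item Op~2: given $i\in U$ and a decision for $i$, record the decision and
  remove $i$ from~$U$.
\end{itemize}

\subsection{An implementation with a priority queue}
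\label{sec:heap}

Let $a<b$ be consecutive elements of $U\cup\{0,m+1\}$.  The decisions turn
the equations~\eqref{eq:lin} for $a<j<b$ into a square linear system in
$z_{a+1},\dots,z_{b-1}$, with parameters $z_a$ and~$z_b$.  This system is
non-singular, whether or not the decisions are correct: a non-zero
vector in its kernel, extended by zeros at $a$ and~$b$, would contradict
Theorem~\ref{thm:max}.  So $z_{a+1}$ and $z_{b-1}$ are affine functions of
$(z_a,z_b)$, and this is trivially true when $b=a+1$.  We call this pair of
functions the \emph{link} between $a$ and~$b$.  We store $U$ as a sorted
doubly linked list, together with the links.

For Op~2, let $a$ and $b$ be the neighbors of~$i$.  Substituting the
decision and the two links at $i$ into equation~\eqref{eq:lin} for~$i$
gives one linear equation in $z_a,z_i,z_b$.  The coefficient of $z_i$ is
non-zero, because the system between $a$ and $b$ is non-singular.  We
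solve for~$z_i$ and obtain the link between $a$ and $b$ in $O(1)$ time.

For Op~1, the links eliminate all decided indices from the definition of
a local solution.  At most $2r+1$ undecided indices remain.  We try all
ways of choosing a vanishing variable at each of them.  Each choice gives
a linear program of constant size, so Op~1 also takes $O(1)$ time.

A decision for $i$ affects the keys of at most $r$ undecided indices on
each side of~$i$.  If we keep the keys in a heap, then all $m$ decisions
take $O(n\log n)$ time.  Once the decisions are known, we can apply Op~2
afresh to $1,2,\dots,m$, save the expression found for each~$z_i$, and
evaluate these expressions in reverse order.  This yields~$z$, and
then~$u$, in $O(n)$ time.

\subsection{A linear time implementation}

For sorted input, only the heap takes more than linear time.  To avoid
it, we let parts of the list run ahead independently, and we discard
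their work when a decision in a neighboring part invalidates it.  We
assume $m\geq2$.

\paragraph{Events.}
We first arrange that the decisions carry increasing time stamps.  Each
$i\in U$ has a \emph{record} with the names of its two neighbors, its two
links, and a \emph{stamp} $(-\pi_i,q_i,i)$.  Stamps are ordered
lexicographically.  Initially the \emph{priority} $\pi_i$ is~$\tau_i$, and
$q_i=0$.  The \emph{event} at $i$ makes the preferred decision for~$i$.  For
each of the up to $r$ nearest undecided indices $j$ on either side, it then
recomputes $\tau_j$ and sets $\pi_j=\min\{\tau_j,\pi_i\}$ and $q_j=q_i+1$.  All
the new stamps exceed the stamp of~$i$.  A new link also points to the
decision and the two links that formed it, so that the final link yields
all decisions in $O(m)$ time.

The \emph{reference run} always performs the event of least stamp.  With
the correct anchors, its decisions are correct.  To see this, we show by
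induction that an event performed while $M>0$ has priority greater than
the current~$M$.  As $M$ never increases, all earlier events had
priorities greater than~$M$.  The index from Lemma~\ref{lem:key}(a)
therefore has priority greater than~$M$.  So the chosen index has
$\tau_i\geq\pi_i>M$, and Lemma~\ref{lem:key}(b) applies.  Our goal is to
compute the outcome of the reference run.

The \emph{neighborhood} of the event at $i$ consists of $i$ and the up to
$2r$ nearest undecided indices on either side.  The event takes $O(1)$ time
and reads and changes only these records.  A \emph{time} is a triple ordered
like the stamps.  For a stamp~$T$, we write $T^+=T+(0,0,\frac12)$ for the
time just after~$T$.

\paragraph{Blocks.}
Let $L=\lceil\log_2m\rceil$.  Give each index an independent random
\emph{height} in $[0,L-1]$ that is at least $k$ with probability $8^{-k}$,
for $0\leq k<L$.  Cutting the list of records after every index of height
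at least $k$ divides it into \emph{$k$-blocks}.  The $0$-blocks are single
records, and the only $L$-block is the whole list.  We use these terms also
for lists reached by performing events out of order.

An event is \emph{internal} to a block if its neighborhood has at least two
members and lies in the block.  This can be tested from the records of the
block alone.  An internal event turns the block into a single non-empty
block.

\paragraph{Snapshots.}
A \emph{$0$-snapshot} is a record, and its \emph{clock} is its stamp.  For
$k\geq1$, a \emph{$k$-snapshot} is a non-empty sequence of \emph{slots}.  A
slot has the form $(A)$ or $(A,\Step(A))$, where $A$ is a $(k-1)$-snapshot
and $\Step(A)$, defined below, is a $(k-1)$-snapshot with a larger clock.
The clock of a slot is the clock of its last entry.  The clock of a
$k$-snapshot is the least clock of its slots.

The \emph{current entry} of a slot at time $T$ is its first entry with clock
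at least~$T$.  A record \emph{represents} itself at all times up to and
including its stamp.  A $k$-snapshot represents a $k$-block $K$ at time $T$ if
all its slots have current entries, and these represent, in order, the
$(k-1)$-blocks of $K$ at time~$T$.  A snapshot is \emph{stuck} if the event
whose stamp is its clock is not internal to the block that it represents at
that time.  In particular, every $0$-snapshot is stuck.

Snapshots are never modified.  The following two procedures return new ones.
\begin{itemize}
\item $\Fire_k$ receives an event with stamp $T$ and the $k$-snapshots that
  represent, at time~$T$, the $k$-blocks meeting its neighborhood.  If
  $k=0$, it performs the event.  Otherwise it concatenates their slot
  sequences and applies $\Fire_{k-1}$ to the current entries whose blocks
  meet the neighborhood.  It replaces the slots of these entries by
  one-entry slots holding the results.  Finally, it cuts the sequence into
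  $k$-snapshots according to the heights.  All these cuts come directly
  after members of the neighborhood.
\item $\Step(S)$ is defined for a $k$-snapshot $S$ that is not stuck.  Let
  $T$ be its clock, and let $A$ be the last entry of the slot with
  clock~$T$.  If $A$ is stuck, it applies $\Fire_k$ to $S$ and the event with
  stamp~$T$.  Otherwise it computes $A'=\Step(A)$.  It then replaces the
  slot by $(A')$ if $A'$ is stuck, and by $(A',\Step(A'))$ if not.
\end{itemize}
The call $\Step(A')$ is the speculative one.  To \emph{advance} $S$ past a
stamp $T$ means to replace it by $\Step(S)$ if its clock is~$T$, and to keep
it if its clock is larger.  To \emph{process an event at level~$k$} means to
advance the snapshot of its $k$-block past its stamp if the event is internal
to that block, and to apply $\Fire_k$ otherwise.

\begin{lemma}
  \label{lem:snap}
  Let the $k$-snapshot $S$ represent a block $K$ at time~$T_0$.  Let $T$ be the
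  least stamp in~$K$, and let $i$ be its index.
  \begin{enumerate}
  \item[(a)] $S$ represents $K$ throughout $[T_0,T]$, with the same current
    entries, and its clock is at least~$T$.
  \item[(b)] If the event at $i$ is not internal to~$K$, then $S$ has clock $T$
    and is stuck.
  \item[(c)] If the event is internal, then advancing $S$ past $T$ gives a
    snapshot that represents the resulting block at time~$T^+$.  Its current
    entries at $T^+$ arise from those of $S$ at $T$ by processing the event at
    level $k-1$.
  \item[(d)] At the time given by its clock, $S$ represents a block of at most
    $|K|$ records whose least stamp is that clock.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We use induction on~$k$.  The case $k=0$ is immediate, so let $k\geq1$.
  Applying (a) to the current entries of $S$ proves (a) for~$S$.  It also
  shows that the entries whose blocks do not contain $i$ are still current,
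  and represent the same blocks, at time~$T^+$.  Applied at each level, this
  observation shows that the output of $\Fire$ represents the new blocks at
  time~$T^+$, since the event leaves only stamps larger than~$T$.

  Let $A$ be the current entry whose block contains~$i$.  Suppose first that
  the event is not internal to the block of~$A$.  By~(b), $A$ has clock $T$ and
  is stuck, so it is the last entry of its slot.  Hence $S$ has clock~$T$.
  This proves~(b).  It also proves (c) in this case, because $\Step(S)$ calls
  $\Fire_k$.

  Suppose now that the event is internal to the block of~$A$.  If the clock of
  $A$ exceeds~$T$, then both $A$ and $S$ are kept.  If $A$ has clock $T$ and is
  followed by $\Step(A)$ in its slot, then $S$ is kept and $\Step(A)$ becomes
  current.  If $A$ has clock $T$ and is last in its slot, then $S$ has
  clock~$T$, and $\Step(S)$ installs $A'=\Step(A)$ as the current entry.  Here
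  (d) and (c), applied to~$A'$, show that either $A'$ is stuck or $\Step(A')$ is
  well defined and has a larger clock.  In all three cases the current entry
  is advanced past~$T$, and (c) follows by induction.

  Finally, as long as the clock of $S$ exceeds the least stamp of the block it
  represents, that event is internal by~(b).  By~(c), $S$ then also represents
  the smaller block left by the event.  Repeating this proves~(d).
\end{proof}

For $0\leq k\leq L$, define a run $\Run_k$ as follows.  It starts with one
snapshot for each initial $k$-block, in which all slots at all levels have one
entry.  It then processes the first $m-1$ events of the reference run at
level~$k$.  By Lemma~\ref{lem:snap} and the definition of $\Fire$, its
snapshots always represent the $k$-blocks of the reference run.  Moreover, for
$k\geq1$,
\begin{equation}
  \text{the current entries in $\Run_k$ are at all times the snapshots of
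    $\Run_{k-1}$.}\label{eq:couple}
\end{equation}

The algorithm executes only $\Run_L$; the other runs serve in the analysis.
It does not need to know the events in advance.  All $m-1$ events are internal
at level~$L$, so $\Run_L$ simply applies $\Step$ to its single snapshot until
the snapshot is stuck.  One record is then left, and we perform the last event
directly.

We store the slots of each snapshot in a balanced search tree, with index ranges
and least clocks at the nodes.  With path copying~\cite{dsst}, searching,
replacing, splitting, and concatenating take logarithmic worst-case time and
preserve the old versions.  The initial snapshots have expected total size
$O(\sum_{k\leq L}(1+m8^{-k}))=O(m)$, and are built in time proportional to their
size.

Consider $\Step$ on a $k$-snapshot that represents $N$ records at the time of its
clock.  Testing whether snapshots are stuck and executing $\Fire_k$ take $O(1)$
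tree operations per level, on trees with at most $N$ slots.  So the call takes
$O(k\log2N)$ time apart from recursive calls to $\Step$.  There are at most two of
these, and by Lemma~\ref{lem:snap}(d) they concern blocks of at most $N$ records.
Including the recursion, the call takes $O(k2^k\log2N)$ time.

\begin{lemma}
  \label{lem:time}
  The run $\Run_L$ takes $O(m)$ expected time.
\end{lemma}
\begin{proof}
  Among the first $m-1$ events of the reference run, let $I_k$ be the set of those
  at which $\Run_k$ calls $\Step$ on a $k$-snapshot.  Let $J_k$ be the set of those
  that are not internal to a $k$-block.  The reference run does not depend on the
  heights, and a neighborhood has at most $4r+1$ members.  Hence
  $\E|J_k|\leq4rm8^{-k}$.

  Let $k\geq1$, and consider an entry that a call of $\Step$ places in a
  $k$-snapshot of~$\Run_k$.  If the entry ever becomes current, then by
  \eqref{eq:couple} and Lemma~\ref{lem:snap}(c), $\Run_{k-1}$ computes it by the
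  identical call at that event.  Distinct entries correspond to distinct events
  of~$I_{k-1}$.  If the entry never becomes current, we call it \emph{wasted}.  A
  wasted entry is the second entry of a slot that is removed by $\Fire_k$ while its
  first entry is current.  (It cannot survive to the end, when the only current
  entry is stuck.)  The procedure $\Fire_k$ is executed only at events of~$J_{k-1}$,
  and removes at most $4r+1$ slots each time.

  Each call counted by $I_k$ either executes $\Fire_k$ or creates a slot directly.
  Such a slot is later removed by $\Fire_k$, or is the one slot that survives, or is
  replaced directly by another call of $\Step$.  In the last case its last entry is
  current and not stuck.  The slot then has two entries, and both have been current.
  Therefore
  \[
  |I_k|\leq\tfrac12|I_{k-1}|+O(|J_{k-1}|+1).
  \]
  Since $I_0=\emptyset$ and $2^k\leq2m$, we obtain $\E|I_k|=O(m2^{-k})$.

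  For an event~$e$, let $N_k(e)$ be the total number of records in the $k$-blocks
  meeting its neighborhood, and put $\lambda_k(e)=\log2N_k(e)$.  For $k<L$, the
  distance from the neighborhood to the next cut on either side is dominated by a
  geometric variable of mean~$8^k$.  For $k=L$, we have $N_k(e)\leq m\leq8^k$.  So
  $\E N_k(e)=O(8^k)$, and Markov's inequality gives $\E[\lambda_k(e)^2]=O(k^2)$.  By
  the Cauchy--Schwarz inequality, any set $I$ of events, even one that depends on the
  heights, satisfies
  \begin{equation}
    \E\sum_{e\in I}\lambda_k(e)=O\big(k\sqrt{m\,\E|I|}\,\big).\label{eq:cs}
  \end{equation}

  Let $C_k$ be the total time that $\Run_k$ spends in $\Step$, so that $C_0=0$.  The
  recursive calls whose results are not wasted take at most $C_{k-1}$ time.  A wasted
  entry removed at event $e$ was computed from a snapshot whose block meets the
  neighborhood of~$e$.  By Lemma~\ref{lem:snap}(d), computing it took
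  $O(k2^k\lambda_k(e))$ time.  Thus
  \[
  C_k\leq C_{k-1}+O(k)\sum_{e\in I_k}\lambda_k(e)
  +O(k2^k)\sum_{e\in J_{k-1}}\lambda_k(e).
  \]
  By~\eqref{eq:cs}, each of the last two terms has expectation $O(mk^22^{-k/2})$.
  Summing over $k$ gives $\E C_L=O(m)$.
\end{proof}

Section~\ref{sec:heap} and Lemma~\ref{lem:time} together give our main result.

\begin{theorem}
  \label{thm:main}
  In the Real-RAM model, optimal weights for $n$ distinct points on a line can be
  computed deterministically in $O(n\log n)$ time.  If the points are given in sorted
  order, they can be computed by a randomized algorithm that is always correct and
  takes $O(n)$ expected time on every input.
\end{theorem}

\section{The size of the explicit representation}

We now turn to the question of Cheng et al.  Their function $R_i$ is the derivative,
with respect to~$w_i$, of the minimum of $u_i^2+\sum_{j=1}^i(u_j-u_{j-1})^2$ over the
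feasible choices of $w_1,\dots,w_{i-1}$.  We use the following facts from
\cite[Theorem~2.1 and its proof]{cclr}.  The function $R_i$ is continuous, strictly
increasing, and piecewise linear on $[0,\infty)$, and its last piece is
$(2+2/i)d_i^2x$.  The function $R_2$ has slopes $4d_2^2$ and $3d_2^2$, with its
breakpoint at $2d_1/d_2$.  Finally, if $\xi_i=2d_id_{i+1}$ and $w\in(0,1)$ satisfies
$R_i(w)=\xi_i(1-w)$, then
\begin{equation}
  R_{i+1}(x)=\begin{cases}
  -R_i(1-x)+(2\xi_i+4d_{i+1}^2)x-\xi_i&\text{for }x<1-w,\\
  4d_{i+1}^2x-\xi_iR_i^{-1}(\xi_ix)&\text{for }x\geq1-w.
  \end{cases}\label{eq:rec}
\end{equation}

\begin{theorem}
  For every $n\geq3$, there are $n$ points on a line for which $R_i$ has $2^{i-1}$
  pieces for all $2\leq i\leq n-1$.
\end{theorem}
\begin{proof}
  Fix $n$, and let $\varepsilon>0$ be sufficiently small.  In this proof, implied
  constants may depend on $n$ but not on~$\varepsilon$.  We choose the distances one by
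  one so that $d_i=2i+O(\varepsilon)$ for $i\geq2$, the slopes of $R_i$ are $O(1)$, and
  $R_i$ has $2^{i-1}-1$ breakpoints, all at $\frac12+O(\varepsilon)$.  For $i=2$, take
  $d_1=1$ and $d_2=4$.

  Given $R_i$, let $w$ be its smallest breakpoint minus~$\varepsilon$.  The formula for
  the last piece and the bound on the slopes give
  $R_i(w)=(1+1/i)d_i^2+O(\varepsilon)>0$.  Choose
  \[
  d_{i+1}=\frac{R_i(w)}{2d_i(1-w)}=2(i+1)+O(\varepsilon).
  \]
  Then \eqref{eq:rec} applies.  A slope $s$ of $R_i$ becomes $s+2\xi_i+4d_{i+1}^2$ in the
  first branch and $4d_{i+1}^2-\xi_i^2/s$ in the second.  The new slopes are positive and
  $O(1)$, and both maps are injective.  Every breakpoint $x$ of $R_i$ lies in $(w,1)$, so
  it produces the two breakpoints $1-x$ and $R_i(x)/\xi_i$, both at
  $\frac12+O(\varepsilon)$.  There is one more breakpoint at $1-w$, where the slope passes
  from above $4d_{i+1}^2$ to below it.  This gives $2^i-1$ breakpoints in total.
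\end{proof}

\section{Conclusion}

For sorted points, the expected running time of Theorem~\ref{thm:main} is optimal.
Randomization is used only to place the block boundaries, and we do not know whether
linear time can be achieved deterministically.

The constant $r$ has not been optimized, and our implementation of Op~1 takes time
exponential in~$r$.  A practical algorithm would need a much smaller window or a cheaper
key.  Our arguments also depend on the order of the points along the line, and they do
not address the problem in two or more dimensions.

\end{document}
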